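\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\T}{\mathbb{T}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\Hh}{\mathrm{H}}

\begin{document}
\title{A Joint Separation Criterion for the Exactness of Decoupled Atomic Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to an absolute constant, the two-dimensional frequency supports on which decoupled atomic norm minimization (D-ANM) is exact for all amplitudes. The data form a noiseless, fully observed $N\times M$ matrix. The guarantee of Zhang, Wang and Tian requires a single coordinate to separate every pair of sources. We introduce a joint separation, which can be large even when frequencies cluster or coincide in both coordinates. D-ANM is exact whenever the joint separation exceeds an absolute constant, which is large and is not computed here. It fails for some phases whenever the joint separation is below $1/10$. As a consequence, a support of $L\geq2$ independent uniform frequencies fails to be exact with probability of order $\min\{1,L^2/(NM)\}$. On a square array this admits $L=o(N)$ random sources, whereas separation in one coordinate admits $O(\sqrt N)$. We also prove an explicit guarantee that contains the original one: it suffices that each source be at least $4/N$ from all others in the first coordinate or at least $4/M$ from all others in the second, where the coordinate may depend on the source.
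\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{ecovering} a few two-dimensional (2-D) sinusoids from a matrix of samples is a basic task in direction finding, radar and MIMO channel estimation. Classical solutions use matrix pencils and subspace decompositions \cite{hua}. Atomic norm minimization (ANM) is a convex alternative that needs neither a frequency grid nor the number of sources \cite{cfg,tang}. Its direct extension to an $N\times M$ array leads to a semidefinite program (SDP) with a constraint of order $NM+1$ \cite{chichen,yxs}.

Zhang, Wang and Tian \cite{zwt,tzw} proposed decoupled ANM (D-ANM), whose constraint has order $N+M$. Their main theorem states that this smaller program computes the atomic norm if the first coordinates of the frequencies are separated by about $4/N$, or the second coordinates by about $4/M$. The proof discards the Toeplitz structure of one block and applies a 1-D theorem for multiple measurement vectors \cite{yangxie}. A sharper 1-D theorem \cite{fg} lowers the constant, but a reduction of this kind still needs one coordinate to resolve all the sources. A single close pair in each coordinate is enough to void the guarantee. Pairwise separation in the plane is known to ensure uniqueness of atomic decompositions \cite{cfg,chichen}, and has recently been studied for a multi-frequency model \cite{chenxu}. As we shall see, it does not ensure exactness of the decoupled program.

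The aim of this paper is to find the geometric quantity that does govern D-ANM for noiseless, complete data. We call it the joint separation, and prove that a constant lower bound on it is both sufficient and necessary for exactness at all amplitudes. The two constants differ, and the sufficient one is large. The criterion gives the failure probability of a uniformly random support up to a constant factor, for all $N$, $M$ and $L\geq 2$. A separate construction keeps the constant $4$ of \cite{zwt} while letting each source choose its own coordinate.

The closest precedent that we know is discrete. Neuwirth \cite{neuwirth} showed that every bounded function on a set of matrix entries extends to a Schur multiplier of the same norm exactly when the entries form a forest. This is an isometric counterpart of a theorem of Varopoulos \cite{varopoulos}. Our criterion can be read as a band-limited version of the forest condition.

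Section \ref{sec:model} states the problem and Section \ref{sec:prior} reviews the known guarantees. Section \ref{sec:main} presents the main results. Section \ref{sec:analysis} examines their consequences for resolution and for the number of sources, and Section \ref{sec:con} concludes. The theorems are proved in the appendices.

\section{Signal Model and Problem Statement}
\label{sec:model}

Let $\T=\mathbb R/\mathbb Z$, with wrap-around distance $|x-x'|$, and let $\mathbf a_N(x)=(e^{j2\pi kx})_{k=0}^{N-1}$. The data matrix is
\begin{equation}\label{eq:model}
\mathbf X=\sum_{l=1}^L s_l\,\mathbf a_N(x_l)\mathbf a_M^\Hh(y_l),\qquad s_l\in\mathbb C\setminus\{0\}.
\end{equation}
The \emph{support} $\Omega=\{(x_l,y_l)\}_{l=1}^L$ consists of distinct points of $\T^2$, which may share a coordinate. The atomic norm $\|\mathbf X\|_{\mathcal A}$ is the infimum of the sum of the moduli of the amplitudes over all finite decompositions of the form (\ref{eq:model}). D-ANM computes
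\begin{equation}\label{eq:sdp}
\SDP(\mathbf X)=\min_{\mathbf T_x,\mathbf T_y}\ \frac{\mathrm{trace}(\mathbf T_x)+\mathrm{trace}(\mathbf T_y)}{2\sqrt{NM}}
\quad\mathrm{s.t.}\quad
\begin{pmatrix}\mathbf T_y&\mathbf X^\Hh\\ \mathbf X&\mathbf T_x\end{pmatrix}\succeq\mathbf 0,
\end{equation}
over Hermitian Toeplitz matrices $\mathbf T_x$ and $\mathbf T_y$ of orders $N$ and $M$. Every decomposition (\ref{eq:model}) gives the feasible pair
\begin{equation}\label{eq:true}
\mathbf T_x^\star=\sqrt{\tfrac MN}\sum_l|s_l|\mathbf a_N(x_l)\mathbf a_N^\Hh(x_l),\qquad
\mathbf T_y^\star=\sqrt{\tfrac NM}\sum_l|s_l|\mathbf a_M(y_l)\mathbf a_M^\Hh(y_l),
\end{equation}
with objective value $\sum_l|s_l|$. Hence $\SDP(\mathbf X)\leq\|\mathbf X\|_{\mathcal A}\leq\sum_l|s_l|$.

\begin{definition}
The support $\Omega$ is \textbf{exact} if $\SDP(\mathbf X)=\|\mathbf X\|_{\mathcal A}=\sum_l|s_l|$ for every choice of amplitudes in (\ref{eq:model}).
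\end{definition}

Equivalently, the pair (\ref{eq:true}), which encodes the true frequencies, always solves (\ref{eq:sdp}). The problem is to decide which supports are exact.

\section{Guarantees Based on One Coordinate}
\label{sec:prior}

Write $\Delta_x=\min_{k\neq l}|x_k-x_l|$ and $\Delta_y=\min_{k\neq l}|y_k-y_l|$. Theorems IV.1 and IV.2 of \cite{zwt} state that $\Omega$ is exact if $L\leq\min\{N,M\}$ and
\begin{equation}\label{eq:old}
\Delta_x\geq\frac1{\lfloor(N-1)/4\rfloor}\quad\text{or}\quad\Delta_y\geq\frac1{\lfloor(M-1)/4\rfloor}.
\end{equation}

Fernandez-Granda \cite[Proposition 2.3]{fg} proved that arbitrary phases at points separated by $1.26/f_c$ can be interpolated by a trigonometric polynomial of degree $f_c$ and modulus at most one, provided $f_c\geq10^3$. Through Lemma \ref{lem:cert} below and Fej\'er--Riesz factorization, this gives exactness when $\Delta_x\geq2.52/(N-1)$ and $N\geq2001$ is odd. We do not improve this 1-D constant. Our subject is the supports that no condition of this type covers, because both $\Delta_x$ and $\Delta_y$ are small or zero.

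\section{Joint Separation and Exactness of the Decoupled SDP}
\label{sec:main}

We proceed in two steps:
\begin{enumerate}
\item The separating coordinate in (\ref{eq:old}) is allowed to vary from source to source, with no loss in the constant.
\item All exact supports are characterized, up to an absolute constant.
\end{enumerate}

\subsection{Source-Wise Separation}

\begin{theorem}\label{th:four}
Let $N,M,L\geq1$. Suppose that every source $l$ satisfies
\begin{equation}\label{eq:four}
\min_{k\neq l}|x_k-x_l|\geq\frac4N\quad\text{or}\quad\min_{k\neq l}|y_k-y_l|\geq\frac4M.
\end{equation}
Then $\Omega$ is exact.
\end{theorem}

The proof is in Appendix \ref{app:four}. Condition (\ref{eq:old}) implies (\ref{eq:four}), with the same alternative for every $l$. Under (\ref{eq:four}), the sources isolated in $x$ may cluster arbitrarily among themselves in $y$, and at the same time those isolated in $y$ may cluster in $x$. The bound $L\leq\min\{N,M\}$ is not needed.

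\subsection{Characterization of Exact Supports}

Let $E\subset\T$ be a union of $\kappa(E)\geq1$ disjoint closed arcs, of total length $|E|$. A single point counts as an arc, and the whole circle does not. For two such sets put
\begin{displaymath}
b(E,F)=\#\big(\Omega\cap(E\times F)\big)-\kappa(E)-\kappa(F)+1.
\end{displaymath}
Regard the arcs as the vertices of a bipartite graph, and the sources in $E\times F$ as its edges. If this graph is connected, $b(E,F)$ is its number of independent cycles.

\begin{definition}
The \textbf{joint separation} of $\Omega$ is
\begin{equation}\label{eq:joint}
\Delta(\Omega)=\inf\left\{\frac{N|E|+M|F|}{b(E,F)}\ \bigg|\ b(E,F)\geq1\right\},\qquad\inf\emptyset=\infty.
\end{equation}
\end{definition}

Thus $\Delta(\Omega)$ measures the least normalized length available per cycle. It does not decrease when sources are removed. The following is our main result.

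\begin{theorem}\label{th:main}
There is an absolute constant $C_0$ such that the following statements hold for all $N$, $M$ and $\Omega$.
\begin{enumerate}
\item[(i)] If $\Delta(\Omega)\geq C_0$, then $\Omega$ is exact. If in addition $N,M\geq C_0$, then for all amplitudes (\ref{eq:true}) is the only solution of (\ref{eq:sdp}), and (\ref{eq:model}) is the only decomposition attaining $\|\mathbf X\|_{\mathcal A}$.
\item[(ii)] If $\Delta(\Omega)<1/10$, then $\Omega$ is not exact. More precisely, there are phases of the $s_l$ for which $\SDP(\mathbf X)<\sum_l|s_l|$, whatever their nonzero moduli.
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices \ref{app:suff} and \ref{app:nec}. The difficulty in (i) is that a dual certificate must have norm exactly one at arbitrarily clustered points, where the usual interpolation systems degenerate. We first construct a smooth certificate. We then approximate it by a polynomial without disturbing the linear constraints, and finally absorb the error in the norm by a sum-of-squares argument.

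\section{Analysis}
\label{sec:analysis}

\subsection{Frequency Resolution}

The joint separation can be bounded from below by removing sources one at a time.

\begin{proposition}\label{prop:order}
Let $D>0$. Suppose the sources can be numbered so that, for each $l$, either $N|x_l-x_k|\geq D$ for all $k>l$, or $M|y_l-y_k|\geq D$ for all $k>l$. Then $\Delta(\Omega)\geq D$.
\end{proposition}

\begin{proof}
Suppose $E\times F$ contains $n\geq1$ sources. Divide them into two classes according to the alternative they satisfy, and put the last of them in both classes. The first class is $D/N$-separated in $x$, so it has at most $\kappa(E)+N|E|/D$ members. Likewise the second has at most $\kappa(F)+M|F|/D$. The two sizes add up to $n+1$, so $b(E,F)\leq(N|E|+M|F|)/D$.
\end{proof}

Combining this with the choice of one arc in each coordinate gives, for $L\geq2$,
\begin{equation}\label{eq:compare}
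\max\{N\Delta_x,M\Delta_y\}\leq\Delta(\Omega)\leq\min_{k\neq l}\big(N|x_k-x_l|+M|y_k-y_l|\big).
\end{equation}
If all sources share their second coordinate, $\Delta(\Omega)$ therefore equals the usual normalized separation $N\Delta_x$. In general, neither outer quantity in (\ref{eq:compare}) decides exactness. The left one can vanish under (\ref{eq:four}). The right one equals $\min\{N,M\}/2$ for $\Omega=\{0,\frac12\}^2$, but the choice $E=F=\{0,\frac12\}$ shows that $\Delta(\Omega)=0$. These four widely spaced points are not exact on any array.

\subsection{Number of Sources}

Arcs containing all the sources give $(L-1)\Delta(\Omega)\leq N+M$ for $L\geq2$. Hence an exact support has $O(N+M)$ points. For random supports the critical order is $\sqrt{NM}$.

\begin{theorem}\label{th:random}
Let $\Omega$ consist of $L\geq2$ independent uniform points of $\T^2$. For all $N$ and $M$,
\begin{equation}\label{eq:random}
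\frac{L(L-1)}{100NM+L(L-1)}\leq\mathbb P(\Omega\text{ is not exact})\leq\mathbb P\big(\Delta(\Omega)<C_0\big)\leq176\,C_0^2\,\frac{L^2}{NM}.
\end{equation}
In particular, the probability of exactness tends to one if and only if $L^2/(NM)\to0$.
\end{theorem}

The proof is in Appendix \ref{app:random}. For comparison, the classical spacing formula gives $\mathbb P(\Delta_x\geq d)=(1-Ld)_+^{L-1}$. For any $c>0$, the condition ``$N\Delta_x\geq c$ or $M\Delta_y\geq c$'' thus has probability at most $2\exp(-cL(L-1)/\max\{N,M\})$. When $N=M$, guarantees based on one coordinate stop at $L$ of order $\sqrt N$, whatever their constant, while Theorem \ref{th:random} covers every $L=o(N)$. The explicit condition (\ref{eq:four}) lies in between, since a union bound shows that it fails with probability at most $64L^3/(NM)$.

\section{Conclusion}
\label{sec:con}

For noiseless, complete data, exactness of D-ANM at all amplitudes is governed, up to an absolute constant, by the joint separation (\ref{eq:joint}). Frequencies may cluster in both coordinates, provided that the cycles they create are long enough on average. The constant $C_0$ produced by our proof is very large, so Theorems \ref{th:main}(i) and \ref{th:random} describe scaling laws, while Theorem \ref{th:four} applies to arrays of practical size. The best value of $C_0$, and extensions to noisy or compressed measurements, are not addressed here.

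\appendices

\section{Dual Certificate}
\label{app:cert}

Let $Z$ be the disjoint union of two copies of $\T$. Source $l$ has two \emph{ends}: $x_l$ on the first circle and $y_l$ on the second. Ends of different sources are regarded as different even if they occupy the same point. The \emph{normalized distance} is $N|x-x'|$ on the first circle, $M|y-y'|$ on the second, and infinite between the circles.

Put $n=\lfloor(N-1)/2\rfloor$ and $m=\lfloor(M-1)/2\rfloor$. Let $\mathcal V$ be the space of functions on $Z$ given on the two circles by
\begin{displaymath}
f(x)=e^{-j2\pi nx}\boldsymbol\alpha^\Hh\mathbf a_N(x),\qquad f(y)=e^{-j2\pi my}\boldsymbol\beta^\Hh\mathbf a_M(y),\qquad\boldsymbol\alpha\in\mathbb C^N,\ \boldsymbol\beta\in\mathbb C^M.
\end{displaymath}
Let $\mathcal H$ be the space of real functions on $Z$ that are trigonometric polynomials of degrees at most $N-1$ and $M-1$ on the two circles. By the Fej\'er--Riesz theorem, a nonnegative trigonometric polynomial of degree $k$ equals $|f|^2$ for some $f$ with spectrum in $[-\lfloor k/2\rfloor,\lceil k/2\rceil]$. In particular, every nonnegative $h\in\mathcal H$ is $|f|^2$ with $f\in\mathcal V$.

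Define unimodular numbers $\sigma_l$ and a linear map $\partial$ by
\begin{displaymath}
\overline{\sigma_l}=\frac{s_l}{|s_l|}e^{j2\pi(nx_l-my_l)},\qquad(\partial f)_l=f(x_l)-\sigma_lf(y_l).
\end{displaymath}
A scalar or vector function $f$ on $Z$ is \emph{matched} if $\partial f=0$. As the amplitudes vary, the $\sigma_l$ take all unimodular values.

Pairs of Hermitian Toeplitz matrices correspond bijectively to real linear functionals $\Lambda$ on $\mathcal H$ through
\begin{displaymath}
\Lambda(|f|^2)=\sqrt{\tfrac NM}\,\boldsymbol\alpha^\Hh(\mathbf T_x-\mathbf T_x^\star)\boldsymbol\alpha+\sqrt{\tfrac MN}\,\boldsymbol\beta^\Hh(\mathbf T_y-\mathbf T_y^\star)\boldsymbol\beta.
\end{displaymath}
The objective in (\ref{eq:sdp}) is then $\sum_l|s_l|+\frac12\Lambda(1)$. Testing the block matrix on the vector with blocks $-(M/N)^{1/4}\boldsymbol\beta$ and $(N/M)^{1/4}\boldsymbol\alpha$ shows that feasibility is equivalent to
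\begin{equation}\label{eq:feas}
\Lambda(|f|^2)+\sum_l|s_l|\,|(\partial f)_l|^2\geq0\qquad\text{for all }f\in\mathcal V.
\end{equation}

\begin{lemma}\label{lem:cert}
$\SDP(\mathbf X)=\sum_l|s_l|$ if and only if, for some $d$, there is a matched $\mathbf p=(p_1,\dots,p_d)\in\mathcal V^d$ with $\|\mathbf p\|\equiv1$ on $Z$.
\end{lemma}

\begin{proof}
Given $\mathbf p$, (\ref{eq:feas}) yields $\Lambda(1)=\sum_i\Lambda(|p_i|^2)\geq0$ for every feasible $\Lambda$.

Conversely, suppose the minimum of $\Lambda(1)$ is zero. The program is strictly feasible, so it has an optimal positive semidefinite multiplier. Writing the multiplier as a sum of rank-one matrices gives $p_i\in\mathcal V$ such that
\begin{displaymath}
\Lambda(1)=\sum_i\Big(\Lambda(|p_i|^2)+\sum_l|s_l|\,|(\partial p_i)_l|^2\Big)
\end{displaymath}
for every functional $\Lambda$. Taking $\Lambda=0$ gives $\partial p_i=0$, and then $\sum_i|p_i|^2=1$.
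\end{proof}

\section{Proof of Theorem \ref{th:four}}
\label{app:four}

If $L=1$, a function that is constant on each circle is a certificate. Let $L\geq2$, and use normalized coordinates, so that the circles have lengths $N$ and $M$. For each source choose an end $z_l$ that is isolated as in (\ref{eq:four}), and call it a \emph{site}. Let $z_l'$ be its other end. Each $z_l'$ is at distance at least $4$ from all sites. A circle carrying a site has length at least $8$, so its sites lift to a periodic $4$-separated subset of $\mathbb R$.

\subsection{Interpolation at the Sites}

The following lemma uses the interpolation method of \cite{cfg}, with a different kernel.

\begin{lemma}\label{lem:interp}
There is a linear map that assigns to scalar data $(v_l,d_l)_l$ a function $g\in\mathcal V$ with $g(z_l)=v_l$ and $g'(z_l)=d_l$, acting separately on the two circles, with the following property. Applied coordinatewise to vector data with $\|\mathbf v_l\|\leq1$ and $\|\mathbf d_l\|\leq0.02$, it gives a function $\mathbf g$ such that
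\begin{enumerate}
\item[(a)] $\|\mathbf g\|\leq0.005$ at distance at least $4$ from all sites;
\item[(b)] $\|\mathbf g\|\leq0.95$ at distance at least $1/2$ from all sites;
\item[(c)] $\|\mathbf g(z_l+t)\|\leq\|\mathbf v_l+t\mathbf d_l\|(1-0.37t^2)+0.1t^2$ for $|t|\leq1/2$.
\end{enumerate}
In particular, $\|\mathbf g\|\leq1.01$ everywhere.
\end{lemma}

\begin{proof}
On a circle without sites take $\mathbf g=\mathbf 0$. Otherwise use the kernels $\psi$ and $\psi_1(t)=t\psi(t)$, where
\begin{displaymath}
\psi(t)=\frac83\int_{-1/2}^{1/2}\cos^4(\pi\xi)e^{j2\pi\xi t}\,d\xi=\prod_{i\geq3}\Big(1-\frac{t^2}{i^2}\Big)=\varepsilon(t)\sin\pi t,\qquad\varepsilon(t)=\frac4{\pi t(t^2-1)(t^2-4)}.
\end{displaymath}
Their Fourier transforms are continuous and vanish for $|\xi|\geq1/2$. By Poisson summation, their periodizations have the spectrum allowed in $\mathcal V$.

Since $\sum_{i\geq3}i^{-2}\in(0.39,0.4)$, the product gives $0\leq\psi(t)\leq e^{-0.39t^2}$ for $|t|\leq3$. The integral gives $|\psi''|\leq|\psi''(0)|\leq0.8$. Hence $\psi(t)\leq1-0.37t^2$ and $|\psi_1''(t)|\leq1.2$ for $|t|\leq1/2$.

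For $t\geq3.5$ we have $\varepsilon'=-\lambda\varepsilon$ and $0\leq\varepsilon''\leq2\lambda^2\varepsilon$, where $\lambda=\sum_{i=-2}^2(t-i)^{-1}<1.76$. Therefore
\begin{displaymath}
|\psi|\leq\varepsilon,\qquad|\psi'|\leq\sqrt{\pi^2+\lambda^2}\,\varepsilon\leq4\varepsilon,\qquad|\psi''|\leq\sqrt{\pi^4+4\pi^2\lambda^2}\,\varepsilon\leq15\varepsilon.
\end{displaymath}
The same bounds hold for $\psi_1$, with $\varepsilon_1(t)=t\varepsilon(t)$ in place of $\varepsilon$. Put $S(t)=2\sum_{i\geq0}\varepsilon(t+4i)$, and define $S_1$ likewise from $\varepsilon_1$. From $\varepsilon(4)<0.00177$, $\varepsilon(3.5)<0.00392$, and $\varepsilon(t)\leq1.4t^{-5}$ for $t\geq7.5$, we get
\begin{displaymath}
S(4)\leq0.004,\qquad S_1(4)\leq0.016,\qquad S(3.5)\leq0.009,\qquad S_1(3.5)\leq0.03.
\end{displaymath}

Set $\mathbf g(t)=\sum_l[\mathbf b_l\psi(t-z_l)+\mathbf c_l\psi_1(t-z_l)]$, summed over the lifted sites with periodic coefficients. The interpolation matrix is the identity plus a matrix with absolute row sums at most $0.08$, so it is invertible. Let $\eta=0.004\max\|\mathbf b_l\|+0.016\max\|\mathbf c_l\|$. The equations give $\|\mathbf b_l-\mathbf v_l\|\leq\eta$ and $\|\mathbf c_l-\mathbf d_l\|\leq4\eta$. Thus $\eta\leq0.00432+0.068\eta$, so $\eta\leq0.005$, $\|\mathbf b_l\|\leq1.005$ and $\|\mathbf c_l\|\leq0.04$. This proves (a).

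A site at distance $t$ contributes at most $(1.005+0.04t)|\psi(t)|$. This is at most $0.93$, $0.71$, $0.23$ and $0.012$ for $t\geq\frac12$, $1$, $2$ and $3$ respectively. Let $t_1\leq t_2$ be the distances from a point to the nearest site on each side, so that $t_1+t_2\geq4$. All other sites together contribute at most $0.005$. If $\frac12\leq t_1\leq1$, the total is at most $0.93+0.012+0.005$. If $t_1\geq1$, it is at most $0.71+0.23+0.005$. This proves (b).

Finally, $\mathbf g(z_l+t)-(\mathbf v_l+t\mathbf d_l)\psi(t)$ has a double zero at $t=0$. For $|t|\leq1/2$, its second derivative has norm at most
\begin{displaymath}
0.005\cdot0.8+0.02\cdot1.2+15(1.005\cdot0.009+0.04\cdot0.03)<0.2.
\end{displaymath}
Taylor's formula gives (c).
\end{proof}

\subsection{Construction of the Certificate}

Let $\mathbf e:Z\to\mathbb C^2$ equal $(1,0)$ on the first circle and $(0,1)$ on the second. We seek a certificate of the form $\mathbf g+r\mathbf e$. Let $\mathcal K$ be the compact convex set of tuples $(h,\boldsymbol\xi_1,\dots,\boldsymbol\xi_L)\in\mathcal H\times(\mathbb C^2)^L$ with
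\begin{displaymath}
0\leq h\leq1.02,\qquad h(z_l)=0,\qquad h(z_l')\geq0.98,\qquad\|\boldsymbol\xi_l\|\leq0.005.
\end{displaymath}

Given such a tuple, choose $r\in\mathcal V$ with $|r|^2=h$ as follows. On each circle take the Fej\'er--Riesz factor that has no zeros in the open unit disc and is positive at the origin, and shift its spectrum by $-n$ or $-m$. Take $r=0$ on a circle where $h\equiv0$. Uniqueness of this factor and Hurwitz's theorem show that $r$ depends continuously on $h$. We have $|r|\leq1.01$, and $|r'|\leq1.01\pi$ by Bernstein's inequality. Define
\begin{displaymath}
\mathbf v_l=\sigma_l^{\pm1}\frac{r(z_l')\mathbf e(z_l')+\boldsymbol\xi_l}{\|r(z_l')\mathbf e(z_l')+\boldsymbol\xi_l\|},\qquad\tau_l=\Re\langle r'(z_l)\mathbf e(z_l),\mathbf v_l\rangle,\qquad\mathbf d_l=-\tau_l\mathbf v_l,
\end{displaymath}
where the exponent is $+1$ if $z_l=x_l$ and $-1$ otherwise. The denominator is at least $0.98$, and $\mathbf e(z_l)\perp\mathbf e(z_l')$. Hence $|\langle\mathbf v_l,\mathbf e(z_l)\rangle|\leq0.006$ and $|\tau_l|\leq0.02$. Let $\mathbf g$ interpolate these data as in Lemma \ref{lem:interp}, and put
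\begin{displaymath}
c=2\Re\langle r\mathbf e,\mathbf g\rangle,\qquad\tilde h=1-\|\mathbf g\|^2-c\in\mathcal H,\qquad\tilde{\boldsymbol\xi}_l=\mathbf g(z_l').
\end{displaymath}

We check that the new tuple lies in $\mathcal K$. Lemma \ref{lem:interp}, applied on each circle to the single coordinate $\langle\mathbf g,\mathbf e\rangle$, bounds its modulus by $1.01\cdot0.006$. Thus $|c|\leq0.013$, and $\tilde h\leq1.02$. Part (a) gives $\|\tilde{\boldsymbol\xi}_l\|\leq0.005$ and $\tilde h(z_l')\geq0.98$. Part (b) gives $\tilde h>0$ at distance at least $1/2$ from the sites.

At a site, $r(z_l)=0$, so $\tilde h(z_l)=0$, $c(z_l)=0$ and $c'(z_l)=2\tau_l$. Bernstein's inequality gives $|c''|\leq4\pi^2\cdot0.013$, and so
\begin{displaymath}
c(z_l+t)\leq2\tau_lt+0.26t^2.
\end{displaymath}
For $|t|\leq1/2$, part (c) gives $\|\mathbf g(z_l+t)\|\leq1-\tau_lt-0.26t^2$. Since $|\tau_lt+0.26t^2|\leq0.15|t|$, it follows that
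\begin{displaymath}
1-\|\mathbf g(z_l+t)\|^2\geq2\tau_lt+0.49t^2.
\end{displaymath}
Hence $\tilde h\geq0$ everywhere. The same estimates with $r=0$, $\tau_l=0$ and arbitrary unit vectors $\mathbf v_l$ show that $\mathcal K$ is nonempty.

We have defined a continuous map of $\mathcal K$ into itself, and Brouwer's theorem gives a fixed point. At that point $\mathbf p=\mathbf g+r\mathbf e$ satisfies $\|\mathbf p\|^2=\|\mathbf g\|^2+c+h=1$. Also $\mathbf p(z_l')=r(z_l')\mathbf e(z_l')+\boldsymbol\xi_l$, so $\mathbf p(z_l)=\mathbf v_l=\sigma_l^{\pm1}\mathbf p(z_l')$. Thus $\mathbf p$ is matched, and Lemma \ref{lem:cert} completes the proof. \qed

\section{Proof of Theorem \ref{th:main}(i)}
\label{app:suff}

We take $C_0=7K$, where $K\geq100$ is an absolute constant to be chosen large enough. The letters $C$ and $C_r$ denote constants that may change from line to line. They do not depend on $K$, $N$, $M$, $\Omega$ or the amplitudes.

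If $M<C_0$, then (\ref{eq:compare}) gives $N\Delta_x\geq C_0-M/2\geq4$, and Theorem \ref{th:four} applies. The case $N<C_0$ is symmetric. From now on we assume $\min\{N,M,\Delta(\Omega)\}\geq7K$.

\subsection{Leaves and Threads}

Divide the normalized distance by $K$, so that the circles have lengths $N/K\geq7$ and $M/K\geq7$. All lengths, derivatives and $C^r$ norms in this appendix refer to this scale.

Let $S\subset\Omega$. A \emph{cell} of $S$ consists of one end, or of two ends less than $1$ apart, lying at distance at least $1$ from all other ends of $S$. We identify a cell $I$ with the short arc it spans, of length $|I|<1$.
\begin{itemize}
\item A \emph{leaf} is a source together with a cell consisting of one of its ends. Its other end is called \emph{outer}.
\item A \emph{thread} consists of distinct sources $l_0,\dots,l_k$ and distinct cells $I_i=\{a_i,a_i'\}$, $1\leq i\leq k$, where $a_i$ is an end of $l_{i-1}$, $a_i'$ is an end of $l_i$, and $\sum_i|I_i|\geq1$. The remaining ends of $l_0$ and $l_k$ are called \emph{outer}.
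\end{itemize}
Deleting long paths of degree-two vertices is a familiar device in graph colouring; see, e.g., \cite{ggh}. We need a weighted form of it.

\begin{lemma}\label{lem:thread}
Every nonempty $S\subset\Omega$ has a leaf or a thread.
\end{lemma}

\begin{proof}
Cut each circle at every gap of length at least $1$ between consecutive ends of $S$, or at a longest gap if there is no such gap. This divides the ends into clusters spanning disjoint arcs. A cluster of $d$ ends has length at most $d-1$. If $d\leq2$ it is a cell, because the circles have length at least $7$. Form the multigraph whose vertices are the clusters and whose edges are the sources in $S$. A vertex of degree one gives a leaf, so assume there is none.

Take a connected component. Its number of edges minus its number of vertices, plus one, is
\begin{displaymath}
b=1+\tfrac12\sum_v(\deg v-2)\geq1.
\end{displaymath}
The arcs of the component form sets $E,F$ with $b(E,F)\geq b$. By (\ref{eq:joint}), their total length is at least $7b$.

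If $b=1$, the component is a cycle of cells, and omitting one cell leaves a thread. If $b>1$, the clusters of degree at least three have total length at most $2\sum_v(\deg v-2)=4(b-1)$. The other clusters are the interior vertices of at most $\frac12\sum_{\deg v\geq3}\deg v\leq3(b-1)$ paths, and their total length exceeds $3b$. One of these paths is a thread.
\end{proof}

Empty $\Omega$ by repeatedly deleting a leaf, or all the sources of a thread, of the current set. Let $\mathcal I$ be the family of cells of the deleted leaves and threads. When a cell is used, it is at distance at least $1$ from every other end still present. This has two consequences. The arcs in $\mathcal I$ are at mutual distance at least $1$. Also, an outer end is at distance at least $1$ from the cells used at its own step and at all earlier steps.

For $I\in\mathcal I$ choose a smooth cutoff $0\leq\chi_I\leq1$, equal to one within distance $1/4$ of $I$, supported at distance less than $1/2$ from $I$, and with $\|\chi_I\|_{C^r}\leq C_r$ for all $r$. The supports are disjoint.

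\begin{lemma}\label{lem:phase}
There is a smooth matched $u:Z\to\mathbb C$ with $|u|\equiv1$ and $\|u\|_{C^r}\leq C_r$ for all $r$. The same holds if, for each source with an outer end, the matching condition is replaced by an arbitrarily prescribed unimodular value at its non-outer end.
\end{lemma}

\begin{proof}
Take $u=e^{j\theta}$ with $\theta=\sum_I\chi_I\theta_I$, where each $\theta_I$ is real and affine. Choose these functions in reverse order of deletion. At each step, the values of $u$ at the current outer ends depend only on choices already made. In both versions of the lemma, the task is therefore the following.

For a leaf, we must attain a given value on its cell. A constant $\theta_I\in[-\pi,\pi]$ does so.

For a thread, we must attain given values of $u(a_1)$, $u(a_k')$ and the ratios $u(a_{i+1})/u(a_i')$. These determine $\sum_i(\theta(a_i')-\theta(a_i))$ modulo $2\pi$. Let $\vartheta\in[-\pi,\pi]$ represent this class, and give $I_i$ the increment $\vartheta|I_i|/\sum_{i'}|I_{i'}|$. All slopes then have modulus at most $\pi$. Choosing $\theta(a_1),\dots,\theta(a_k)$ successively in $[-\pi,\pi]$ meets all the conditions. The uniform bounds on values and slopes give the $C^r$ bounds.
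\end{proof}

\subsection{Polynomial Approximation Under the Matching Constraints}

A function on $Z$ has \emph{bandwidth} $\beta$ if it is a trigonometric polynomial of degrees at most $\beta N$ and $\beta M$ on the two circles. Let $\mathcal P\subset\mathcal V$ be the space of bandwidth $1/40$. Let $J$ be the de la Vall\'ee Poussin mean of highest order with range in $\mathcal P$. It commutes with differentiation, and at the present scale its cutoff frequency is comparable to $K$. The inequalities of Jackson and Bernstein \cite{dl} give
\begin{equation}\label{eq:jb}
\|f-Jf\|_{C^4}\leq C_rK^{-r}\|f\|_{C^{4+r}}\quad(r\geq0),\qquad\|f\|_{C^4}\leq CK^4\|f\|_\infty\quad(f\in\mathcal V).
\end{equation}

\begin{lemma}\label{lem:approx}
If $K$ exceeds an absolute constant, then for every integer $r\geq0$ and every smooth $f:Z\to\mathbb C$ there is $p\in\mathcal P$ with
\begin{displaymath}
\partial p=\partial f,\qquad\|f-p\|_\infty\leq C_rK^{-r}\|f\|_{C^{4+r}}.
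\end{displaymath}
\end{lemma}

\begin{proof}
\emph{Step 1: weighted approximation.} For $I\in\mathcal I$ with endpoints $a,a'$, possibly equal, let $\omega_I(t)=(t-a)^2(t-a')^2$ in a local coordinate. This is at most one on the support of $\chi_I$. Put
\begin{displaymath}
\delta=1-\sum_I\chi_I\,(1-\omega_I).
\end{displaymath}
Then $0\leq\delta\leq1$ and $\|\delta\|_{C^5}\leq C$. Within distance $1/4$ of a cell $I$ we have $\delta=\omega_I$, and elsewhere $\delta\geq4^{-4}$. In particular, $\delta$ vanishes at all non-outer ends.

For $g\in C^4(Z)$, let $g_I$ be its cubic Hermite interpolant at the nodes $a,a,a',a'$, and set $Hg=\sum_I\chi_Ig_I$. A divided difference of order $k$ is bounded by $\|g^{(k)}\|_\infty/k!$, however close the nodes are. Newton's formula and its remainder therefore give
\begin{displaymath}
\|Hg\|_{C^5}\leq C\|g\|_{C^4},\qquad|g-Hg|\leq C\|g\|_{C^4}\,\delta.
\end{displaymath}
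By (\ref{eq:jb}), the operator $U=H-JH$ has norm at most $C/K\leq1/2$ on $C^4(Z)$. Set $g=(\mathrm{Id}-U)^{-1}(f-Jf)$ and $Qf=Jf+JHg\in\mathcal P$. Then $f-Qf=g-Hg$, and so
\begin{equation}\label{eq:weighted}
|f-Qf|\leq\eta\,\delta,\qquad\eta=C_rK^{-r}\|f\|_{C^{4+r}}.
\end{equation}

\emph{Step 2: restoring the constraints.} For $\mathbf c\in\mathbb C^L$ put
\begin{displaymath}
\mu(g)=\sum_lc_l(\partial g)_l,\qquad W=\sum_l|c_l|\big(\delta(x_l)+\delta(y_l)\big).
\end{displaymath}
Take $u$ from the second part of Lemma \ref{lem:phase}. For each source $l$ with an outer end, prescribe the value at its non-outer end so that this end contributes $|c_l|$ to $\mu(u)$. Let $\phi=(1-\delta)u$.

A source without an outer end contributes zero to both $\mu(\phi)$ and $W$. A source with outer end $z$ contributes at least $|c_l|-|c_l|(1-\delta(z))=|c_l|\delta(z)$ to $\Re\mu(\phi)$. Hence $\Re\mu(\phi)\geq W$.

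Since $\|\phi\|_{C^5}\leq C$, the bound (\ref{eq:weighted}) with $r=1$ gives $|\phi-Q\phi|\leq\delta/2$ for large $K$. Thus $\|Q\phi\|_\infty\leq1$ and $\Re\mu(Q\phi)\geq W/2$. Applying (\ref{eq:weighted}) to $f$, we obtain
\begin{displaymath}
|\mu(f-Qf)|\leq\eta W\leq\max\{\Re\mu(q):q\in\mathcal P,\ \|q\|_\infty\leq2\eta\}.
\end{displaymath}
This holds for every $\mathbf c$. By the separation theorem, $\partial(f-Qf)$ lies in the compact convex set $\{\partial q:q\in\mathcal P,\ \|q\|_\infty\leq2\eta\}$. For a corresponding $q$, the function $p=Qf+q$ satisfies $\partial p=\partial f$ and $\|f-p\|_\infty\leq3\eta$.
\end{proof}

Apply Lemma \ref{lem:approx} with $r=33$ to the matched function of Lemma \ref{lem:phase}. This gives a matched $v\in\mathcal P$ with
\begin{equation}\label{eq:v}
\big\||v|^2-1\big\|_\infty\leq CK^{-33}.
\end{equation}
For large $K$, the function $v$ has no zeros.

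\subsection{Optimality}

Let $\mathcal R=\{h\in\mathcal H:h(x_l)=h(y_l)\text{ for all }l\}$, with the supremum norm. Let $\Lambda$ satisfy (\ref{eq:feas}), and let $\nu$ be the norm of its restriction to $\mathcal R$. For every matched $w\in\mathcal V$ we have $|w|^2\in\mathcal R$ and $\Lambda(|w|^2)\geq0$.

We first show how to lower the bandwidth of an element of $\mathcal R$ without raising the value of $\Lambda$. Let $h\in\mathcal R$ have bandwidth $\beta$. Write $h+\|h\|_\infty=|f|^2$, where $f\in\mathcal V$ has bandwidth $\beta/2+1/40$. By Lemma \ref{lem:approx} with $r=0$ and by (\ref{eq:jb}), there is $p\in\mathcal P$ such that $f-p$ is matched and $\|p\|_\infty\leq CK^4\|f\|_\infty$. The function
\begin{displaymath}
h_1=h-|f-p|^2=-\|h\|_\infty+2\Re(f\overline p)-|p|^2
\end{displaymath}
belongs to $\mathcal R$ and has bandwidth $\beta/2+1/20$. It satisfies $\Lambda(h_1)\leq\Lambda(h)$ and $\|h_1\|_\infty\leq CK^8\|h\|_\infty$.

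Now choose $h\in\mathcal R$ with $\|h\|_\infty\leq1$ and $\Lambda(h)=-\nu$. Two such reductions, starting from $\beta=1$, give $h_2\in\mathcal R$ of bandwidth $0.325$ with
\begin{displaymath}
\Lambda(h_2)\leq-\nu,\qquad\|h_2\|_\infty\leq A,\qquad\text{where }A=CK^{16}\geq1.
\end{displaymath}
The function $w=(A+h_2/(2A))\,v$ is matched. It has bandwidth $0.35$, so it belongs to $\mathcal V$. Write $|w|^2=A^2+h_2+\rho$. Then $\rho\in\mathcal R$, and by (\ref{eq:v}),
\begin{displaymath}
\|\rho\|_\infty=\left\|\frac{h_2^2}{4A^2}+\Big(A+\frac{h_2}{2A}\Big)^2(|v|^2-1)\right\|_\infty\leq\frac14+\frac CK\leq\frac12
\end{displaymath}
for large $K$. This is the last requirement on $K$. It follows that $0\leq\Lambda(|w|^2)\leq A^2\Lambda(1)-\nu+\nu/2$, that is,
\begin{equation}\label{eq:sharp}
\Lambda(1)\geq\frac{\nu}{2A^2}\geq0.
\end{equation}
Hence $\Omega$ is exact.

\subsection{Uniqueness}

Suppose $\Lambda$ is optimal. Then $\nu=0$ by (\ref{eq:sharp}), so $\Lambda(h)=\sum_lt_l(h(x_l)-h(y_l))$ for some real $t_l$. The nonnegative Hermitian form in (\ref{eq:feas}) vanishes at $v$, so $v$ lies in its kernel. This means that
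\begin{displaymath}
\sum_lt_l\Big(f(x_l)\overline{v(x_l)}-f(y_l)\overline{v(y_l)}\Big)=\sum_lt_l\overline{v(x_l)}\,(\partial f)_l=0
\end{displaymath}
for all $f\in\mathcal V$. By Lemma \ref{lem:approx}, the identity extends to every smooth $f$. Taking $f=h/\overline v$ gives $\Lambda(h)=0$ for all $h\in\mathcal H$. Thus (\ref{eq:true}) is the only solution of (\ref{eq:sdp}).

Consider next any decomposition of $\mathbf X$ that attains the atomic norm. Its Toeplitz pair is optimal, and therefore equals (\ref{eq:true}). Assume $N\geq M$, by symmetry. Then $L\leq1+(N+M)/C_0<N$, so $\mathbf T_x^\star$ is singular. By Carath\'eodory's theorem, a singular positive semidefinite Toeplitz matrix has a unique Vandermonde decomposition. The two decompositions of $\mathbf X$ thus use the same set of first coordinates, and give the same total modulus to each such coordinate $\xi$.

The vectors $\mathbf a_N(\xi)$ are linearly independent. Hence the terms with first coordinate $\xi$ sum to the same matrix in both decompositions. The corresponding subset of $\Omega$ has joint separation at least $C_0$. Taking $E=\{\xi\}$ in (\ref{eq:joint}) shows that it has at most $1+M/C_0<M$ points. Apply uniqueness of the Toeplitz pair to this subset, and Carath\'eodory's theorem to its singular matrix $\mathbf T_y^\star$. The second coordinates agree, and the amplitudes then agree by linear independence. \qed

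\section{Proof of Theorem \ref{th:main}(ii)}
\label{app:nec}

We use the theorem of Marcus, Spielman and Srivastava \cite[Theorem 5.3]{mss}: the edges of every simple $d$-regular graph, $d\geq3$, can be given signs so that all eigenvalues of the signed adjacency matrix are at most $2\sqrt{d-1}$.

The condition in Lemma \ref{lem:cert} depends only on the phases. Suppose, for a contradiction, that a certificate $\mathbf p$ exists for all phases, and that $N|E|+M|F|<b(E,F)/10$ for some $E,F$.

Form a multigraph $G$ whose vertices are the $L'$ sources in $E\times F$. On each arc of $E$ or $F$, order the ends of these sources, breaking ties arbitrarily. Join the sources of consecutive ends by an edge $e$, whose length $\ell_e$ is their normalized distance along the arc. There are at least $2L'-\kappa(E)-\kappa(F)$ edges. The cycle rank of $G$ is therefore at least $b(E,F)$, and
\begin{equation}\label{eq:dense}
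\text{total length}<\tfrac1{10}\cdot\text{cycle rank}.
\end{equation}

We claim that for all signs $\tau_e\in\{\pm1\}$ there are unit vectors $\mathbf v_l$ with
\begin{equation}\label{eq:signs}
\|\mathbf v_k-\tau_e\mathbf v_l\|\leq\pi\ell_e\qquad\text{for every edge }e\text{ joining }k\text{ and }l.
\end{equation}
On each arc fix a unimodular exponential $\gamma$ that centres the spectrum of $\mathcal V$. By Bernstein's inequality, $\gamma\mathbf p$ is $\pi$-Lipschitz along the arc in normalized distance, for any certificate $\mathbf p$. The edges of one arc form a path. We can thus give each end a sign $\epsilon$ so that the signs of consecutive ends have product $\tau_e$. Choose $\sigma_l$ so that the matching condition says that $\epsilon\gamma\mathbf p$ takes the same value at the two ends of source $l$. For a certificate with these phases, let $\mathbf v_l$ be this common value. This proves (\ref{eq:signs}).

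Pass to a minimal subgraph satisfying (\ref{eq:dense}). It is connected, contains a cycle, and has no vertex of degree one. Deleting a path, possibly closed, whose interior vertices have degree two lowers the cycle rank by at most one. By minimality, every such path has length less than $1/10$.

Suppress the vertices of degree two, adding the lengths of the merged edges. The result is a single loop or a multigraph of minimum degree at least three. Replace each vertex of degree above three by a tree of edges of length zero, so that all degrees become three. Solvability of (\ref{eq:signs}) for all signs survives both operations. For the first, use the triangle inequality. For the second, assign $\pm\mathbf v_l$ along the tree and absorb these signs into those of the original edges. We obtain a loop or a cubic multigraph in which every edge has length less than $1/10$.

A loop with sign $-1$ violates (\ref{eq:signs}). So do two parallel edges with opposite signs, because $\|\mathbf v_k-\mathbf v_l\|+\|\mathbf v_k+\mathbf v_l\|\geq2$. The graph is therefore simple and cubic, say with $n'$ vertices and $3n'/2$ edges. For the signs given by \cite{mss}, we have $\sum_e\tau_e\Re\langle\mathbf v_k,\mathbf v_l\rangle\leq\sqrt2\,n'$. The average of $\|\mathbf v_k-\tau_e\mathbf v_l\|^2$ over the edges is then at least
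\begin{displaymath}
2-\frac{4\sqrt2}3>0.11>\frac{\pi^2}{100},
\end{displaymath}
which contradicts (\ref{eq:signs}). \qed

\section{Proof of Theorem \ref{th:random}}
\label{app:random}

The middle inequality in (\ref{eq:random}) is Theorem \ref{th:main}(i).

\subsection{Upper Bound}

Say that two sources have an \emph{$x$-link} if $N|x_k-x_l|<C_0$, and a \emph{$y$-link} if $M|y_k-y_l|<C_0$. These events have probabilities $q_x=\min\{1,2C_0/N\}$ and $q_y=\min\{1,2C_0/M\}$. Repeatedly delete a source that lacks one of the two types of link to the remaining sources. If $\Delta(\Omega)<C_0$, Proposition \ref{prop:order} shows that the process stops at a nonempty set in which every source has links of both types.

In this set take a longest path of distinct sources $l_1,\dots,l_k$, $k\geq2$, whose links alternate in type. Each endpoint has a further link of the type opposite to its link in the path. By maximality, that link leads to a source on the path. We obtain an alternating sequence of $k+1$ links. They are distinct, except that the first and last may coincide, in which case $k$ is even. In either case there are at least $k/2$ distinct links of each type.

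The links of one type form a forest. Indeed, those in the path form a matching, and the at most two further links can be added in such an order that each has a previously isolated endpoint. Differences of independent uniform points of $\T$ along a forest are independent, and the two coordinates are independent as well. A given pattern of links thus has probability at most $(q_xq_y)^{k/2}$.

There are at most $2k^2L^k$ patterns on $k$ sources. Put $\theta=L\sqrt{q_xq_y}\leq2C_0L/\sqrt{NM}$. If $\theta\leq1/2$, then
\begin{displaymath}
\mathbb P\big(\Delta(\Omega)<C_0\big)\leq\sum_{k\geq2}2k^2\theta^k\leq44\theta^2.
\end{displaymath}
If $\theta>1/2$, the bound $44\theta^2$ holds trivially.

\subsection{Lower Bound}

Let $Y$ count the pairs with $N|x_k-x_l|+M|y_k-y_l|<1/10$. Each pair qualifies with probability $1/(50NM)$, and these events are pairwise independent by translation invariance. Hence $\mathbb EY=L(L-1)/(100NM)$ and $\mathbb EY^2\leq\mathbb EY+(\mathbb EY)^2$. The Cauchy--Schwarz inequality gives $\mathbb P(Y>0)\geq\mathbb EY/(1+\mathbb EY)$. If $Y>0$, then $\Omega$ is not exact, by (\ref{eq:compare}) and Theorem \ref{th:main}(ii). \qed

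\end{document}
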